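# Minimax Energy Drift for Demand Response with an Aggregate Meter

Claude

*Autonomous unpublished manuscript*

***Abstract*—An aggregator that tracks a setpoint with flexible loads should return to each load the energy it borrows. Lesage-Landry and Taylor pursue this goal by regularizing the mean dispatch signal, even when only total consumption is measured. We determine how well any algorithm can meet it. Suppose $N$ loads, whose responses are fixed in advance and within $\sigma$ of nominal, track a setpoint of amplitude $S$ for $T$ rounds with root-mean-square error at most $\varepsilon S$. Each round, at most $k$ loads are mobilized and, on average, at most $M$ are read individually. The minimax energy drift per load is**

$$\frac{\sigma ST}{N}\min\left\{1,\sqrt{\frac{N}{JT}}\right\},\qquad J=M+\varepsilon^2+\min\left\{1,\frac{k}{S^2}\right\},$$

**up to absolute constant factors and an additive constant. This holds when $\max\{8\sigma,1/S\}\le\varepsilon\le1/16$ and $32(1+M)\le S\le k/8$, for every setpoint that is seen before dispatch and has magnitude at least $S/2$ half of the time. For a fixed fleet and an energy-neutral setpoint, we also determine the trade-off between drift and regret against uniform dispatch, up to a logarithmic factor.**

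## I. Introduction

Flexible loads can follow a regulation signal by consuming more than usual in some rounds and less in others. For each load these adjustments must cancel over time. Otherwise a room warms up or a vehicle is left uncharged.

Lesage-Landry and Taylor [1] treat this task as an online convex optimization problem with three terms: a squared tracking error, a sparsity regularizer, and a mean-regularizer. The last term is meant to keep each load at its nominal average power. They bound the regret by $O(\sqrt T)$ under full information, and by $O(T^{3/4})$ under bandit feedback, in which only the total adjustment is measured.

The mean-regularizer can be evaluated under bandit feedback because it depends only on the signals. Comfort, however, depends on the energy delivered, which is the signal multiplied by an unknown, time-varying response. We call the accumulated error in this energy the *drift*. Under bandit feedback the drift of a load is never observed, and the regret bounds of [1] do not control it.

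We ask how small the drift can be made. The answer ties together the three objectives of [1]. A fleet that tracks accurately with few mobilized loads reveals little about its members, and they drift as a result.

### A. Related work

The model of [1] was extended to partial and intermittent individual feedback in [2]. Regret of order $\sqrt T$, up to logarithmic and dimension factors, is now known for general bandit convex optimization [3], [4]. Bandit target tracking for demand management is studied in [5]. These results concern losses whose values the learner observes.

Long-term constraints [6], regularizers on total consumption [7], and costs on averaged decisions [8] have been studied in online learning. In those settings the learner can observe or compute the quantity it must keep small. Chen, Bušić and Meyn [9] estimate the distribution of the quality of service in a Markov model, and enforce bounds on it by letting each load opt out locally. Mathieu, Koch and Callaway [10] estimate the state of a modeled population from limited measurements. We know of no earlier minimax bound on the energy delivered to individual loads behind an aggregate meter.

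Our main lower bound is a van Trees argument [11]. It uses an adapted change of variables in the manner of Bismut [12], and bounds the total information of adaptive measurements as in [13]. Our algorithm uses inverse-probability weighting [14] and one-point perturbation estimates [15], [16]. The fact that estimation error must scale as $1/\sqrt{\text{regret}}$ is known in other bandit problems [17], [18], and Section V adapts that idea.

### B. Contributions

Our contributions, under the assumptions stated in each section, are:

- We show that tracking with a zero mean-regularizer can force linear drift, and that deterministic tracking with bandit feedback has linear worst-case drift (Section III);
- We determine the minimax drift as a function of all seven parameters, with a lower bound and a matching algorithm (Section IV);
- We show that, for a fixed fleet, regret $R$ against uniform dispatch forces drift of order $T/\sqrt R$, and that this is attainable up to a factor $\sqrt{\log T}$ (Section V).

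## II. Background

We write $\mathbf 1$ for the all-ones vector, $\mathbf e_i$ for the $i$th unit vector, and $\circ$ for the entrywise product. We set $\operatorname{sgn}0=0$. The notation $f\lesssim g$ means $f\le Cg$ for an absolute constant $C$.

### A. Setpoint tracking

There are $N$ loads. Their responses in round $t$ are

$$\mathbf c_t=\mathbf 1+\mathbf w_t,\qquad\|\mathbf w_t\|_\infty\le\sigma,$$

where $\sigma>0$ is known. Power is thus measured in units of one load's nominal response. The sequence $\mathbf c_1,\dots,\mathbf c_T$ is unknown and fixed in advance.

In round $t$ the aggregator chooses, possibly at random, a signal $\boldsymbol\mu_t\in[-1,1]^N$ and a set $A_t$ of loads to *audit*. It then observes, without noise,

$$y_t=\mathbf c_t^{\mathrm T}\boldsymbol\mu_t\qquad\text{and}\qquad c_t(i),\ i\in A_t.$$

Bandit feedback in [1] corresponds to $A_t=\emptyset$, and full information to $A_t=\{1,\dots,N\}$.

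Unlike [1], we let the aggregator see the setpoint $s_t$ before dispatch. Our lower bounds hold even if it knows the whole setpoint sequence. Our algorithms use only its past and current values. We assume the following throughout.

**Assumption 1.** *There is a positive integer $S$ such that $|s_t|\le S$ for all $t$, and the set $\mathcal T=\{t:|s_t|\ge S/2\}$ has at least $T/2$ elements.*

A sinusoid like the one simulated in [1] has this property. Let $\phi_t=\operatorname{sgn}s_t$ for $t\in\mathcal T$ and $\phi_t=0$ otherwise.

An *$(\varepsilon,k,M)$-aggregator* is one that satisfies, for every response sequence,

$$\mathbb E\sum_{t=1}^T(s_t-y_t)^2\le\varepsilon^2S^2T,\qquad\|\boldsymbol\mu_t\|_0\le k\ \text{ for all }t,\qquad\mathbb E\sum_{t=1}^T|A_t|\le MT.\tag{1}$$

When $\varepsilon\le1/16$, Assumption 1 and the Cauchy–Schwarz inequality give

$$\mathbb E\sum_{t=1}^T\phi_ty_t\ge\frac{ST}4-\varepsilon ST\ge\frac{3ST}{16}.\tag{2}$$

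### B. Energy drift

The drift after $t$ rounds is

$$\mathbf x_t=\sum_{\tau=1}^t\left(\mathbf c_\tau\circ\boldsymbol\mu_\tau-\frac{s_\tau}N\mathbf 1\right).\tag{3}$$

The second term is each load's share of the net energy requested. When the setpoint sums to zero, $x_T(i)/T$ is exactly the deviation of load $i$ from its nominal average power. The *minimax drift* is

$$D^*=\inf\ \sup_{\mathbf c_1,\dots,\mathbf c_T}\left(\frac1N\mathbb E\|\mathbf x_T\|_2^2\right)^{1/2},$$

where the infimum is over all $(\varepsilon,k,M)$-aggregators.

For comparison, *uniform dispatch* $\boldsymbol\mu^0_t=(s_t/N)\mathbf 1$ uses no feedback. Its worst-case drift per load is of order $\sigma ST/N$.

## III. Limits of the mean-regularizer

The mean-regularizer of [1] is $\|\langle\boldsymbol\mu\rangle_t\|_2^2$, where $\langle\boldsymbol\mu\rangle_t=\frac1t\sum_{\tau\le t}\boldsymbol\mu_\tau$. If loads respond differently during up and down regulation, then this quantity and the drift cannot both be small.

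**Proposition 1.** *Suppose $\sum_ts_t=0$ and $\sigma\le1$. There is a response sequence such that every sequence of signals satisfies*

$$\|\mathbf x_T\|_1+T\|\langle\boldsymbol\mu\rangle_T\|_1\ge\sigma\sum_{t=1}^T\big(|s_t|-|s_t-y_t|\big).$$

*Proof.* Fix $\mathbf u\in\{\pm1\}^N$. Choose $b_t\in\{\pm1\}$ with $b_ts_t=|s_t|$, and let $\mathbf c_t=\mathbf 1+\sigma b_t\mathbf u$. Then

$$\mathbf u^{\mathrm T}(\mathbf c_t\circ\boldsymbol\mu_t)-(1-\sigma^2)\mathbf u^{\mathrm T}\boldsymbol\mu_t=\sigma b_ty_t.$$

Sum over $t$ and use $b_ty_t\ge|s_t|-|s_t-y_t|$. □

The aggregator must therefore estimate the delivered energy. Under bandit feedback this requires randomization.

**Proposition 2.** *Let $\varepsilon\le1/16$ and $S\ge16$. Every deterministic $(\varepsilon,N,0)$-aggregator has $\|\mathbf x_T\|_1\ge\sigma ST/16$ on some response sequence.*

*Proof.* Let $\boldsymbol\mu_t$ and $y_t$ be the signals and readings when $\mathbf c_t\equiv\mathbf 1$. For $\mathbf u\in\{\pm1\}^N$, define

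$$\mathbf w_t=\frac\sigma2\phi_t\left(\mathbf u-\frac{\mathbf u^{\mathrm T}\boldsymbol\mu_t}{\|\boldsymbol\mu_t\|_1}\operatorname{sgn}\boldsymbol\mu_t\right),$$

with $0/0=0$. Then $\|\mathbf w_t\|_\infty\le\sigma$ and $\mathbf w_t^{\mathrm T}\boldsymbol\mu_t=0$. The responses $\mathbf 1+\mathbf w_t$ therefore produce the same readings and signals. For uniformly random $\mathbf u$, (2) gives

$$\mathbb E\,\mathbf u^{\mathrm T}\mathbf x_T=\frac\sigma2\sum_t\phi_t\left(y_t-\frac{\sum_i\mu_t(i)|\mu_t(i)|}{\|\boldsymbol\mu_t\|_1}\right)\ge\frac\sigma2\left(\frac{3ST}{16}-T\right)\ge\frac{\sigma ST}{16}.$$

Some $\mathbf u$ attains this average. □

## IV. Minimax drift

Define

$$J=M+\varepsilon^2+\min\left\{1,\frac k{S^2}\right\},\qquad\Delta=\frac{\sigma ST}N\min\left\{1,\sqrt{\frac N{JT}}\right\}.\tag{4}$$

**Theorem 1** (Minimax drift)**.** *Suppose*

$$\max\{8\sigma,1/S\}\le\varepsilon\le1/16,\qquad S\ge32(1+M),\qquad8S\le k\le N.\tag{5}$$

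*Then, for every $T$ and every setpoint satisfying Assumption 1,*

$$\Delta\lesssim D^*\lesssim\Delta+1.$$

The theorem follows from Lemmas 1 and 3 below. We have not optimized the numerical constants, and (5) excludes the parameter values simulated in [1].

**Remark 1.** *The quantity $J$ is the effective number of loads read per round. One audit, one abandoned round of tracking, and $S^2$ mobilizations have the same value up to constants. The aggregate meter is never worth more than a constant number of audits per round. Until $T$ reaches $N/J$, no aggregator improves on the open-loop drift $\sigma ST/N$ by more than a constant factor.*

### A. Lower bound

**Lemma 1** (Drift lower bound)**.** *Let $\sigma,\varepsilon\le1/16$ and $S\ge32(1+M)$. There is a distribution on response sequences under which every $(\varepsilon,k,M)$-aggregator satisfies*

$$\mathbb E\|\mathbf x_T\|_2^2\ge\frac{\sigma^2S^2T^2}{4096\pi^2(N+288JT)}.$$

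The proof is in Section A of the appendix. Each load is given a hidden asymmetry between up and down regulation, and all responses fluctuate by a common factor. We change one load's asymmetry and adjust the noise so that every observation stays the same.

While the fleet is tracking, its output is large, so a very small change in the common factor suffices. The aggregator acts as before, but the load receives a different amount of energy.

### B. Algorithm

The algorithm is given in Fig. 1. It rotates among groups of at most $k$ loads and keeps an estimate $\hat{\mathbf x}_t$ of the drift. It tilts the share of each load against the sign of that estimate. We write $\operatorname{clip}$ for projection onto $[-S,S]$.

---

**Parameters:** Set $k_0=\min\{k,S^2\}$. If $JT<N$, use the idle mode. Otherwise use whichever of the audit, probe and dither modes has the largest $\nu$. Set $q=\nu$ in the probe mode and $q=0$ otherwise.

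**Initialization:** Split the loads as evenly as possible into $\lceil N/k_0\rceil$ groups. Set $B_0=0$ and $\hat{\mathbf x}_0=\mathbf z^+=\mathbf z^-=\mathbf 0$.

**for** $t=1,\dots,T$ **do**

1. Set the target $\tilde s_t=s_t+\operatorname{clip}(B_{t-1})$.
2. Let $G_t$ be a group with the smallest counter $z^+$ if $\tilde s_t\ge0$, and the smallest $z^-$ otherwise. Break ties by index, and let $n_t=|G_t|$.
3. Form the plan $\mathbf a_t$, which is zero outside $G_t$ and on $G_t$ equals
$$a_t(i)=\frac{\tilde s_t-2\sigma|\tilde s_t|\operatorname{sgn}\hat x_{t-1}(i)}{n_t}.$$
4. Dispatch according to the mode, and obtain $\hat{\mathbf w}_t$. Set $o_t=0$ if the round is a probe and $o_t=1$ otherwise.
5. On $G_t$, add $o_t|\tilde s_t|/n_t$ to the counter used in step 2. Update the backlog, $B_t=B_{t-1}+s_t-o_t\tilde s_t$.
6. Leave the estimate unchanged outside $G_t$, and on $G_t$ set
$$\hat x_t(i)=\hat x_{t-1}(i)+o_t\left(a_t(i)-\frac{\tilde s_t}{n_t}\right)+(1-q)\hat w_t(i)a_t(i).$$

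**end for**

Fig. 1. Setpoint tracking with drift feedback.

---

*1) Idle mode:* Send $\mathbf a_t$ and set $\hat{\mathbf w}_t=\mathbf 0$.

*2) Audit mode, $\nu=M$:* Send $\mathbf a_t$ and audit each load of $G_t$ with probability $\nu/n_t$. Set $\hat w_t(i)=w_t(i)n_t/\nu$ for the loads that are read, and zero for the others.

*3) Probe mode, $\nu=\varepsilon^2/16$:* With probability $1-q$, send $\mathbf a_t$. Otherwise *probe*: choose $j\in G_t$ uniformly and send $\pm\mathbf e_j$, so that the meter reveals $c_t(j)$. The sign opposes the total energy delivered to $j$ in earlier probes, and is positive if that total is zero. Define $\hat{\mathbf w}_t$ as in the audit mode.

*4) Dither mode, $\nu=k_0/S^2$:* Draw independent uniform signs $\zeta_0$ and $\zeta(i)$, $i\in G_t$. Let $\bar\zeta$ be the mean of the $\zeta(i)$, and let $\delta_t=|s_t|/(16S)$. Define $\mathbf v_t$ to be zero outside $G_t$, and

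$$v_t(i)=\delta_t\left(\zeta(i)-\bar\zeta+\frac{\zeta_0}{n_t}\right),\qquad i\in G_t.$$

Let $t^-$ be the previous round in which this group was used, with $\mathbf v_{t^-}=\mathbf 0$ and $s_{t^-}=0$ if there is none. Send $\boldsymbol\mu_t=\mathbf a_t+\mathbf v_t-\mathbf v_{t^-}$ and set

$$r_t=y_t-\mathbf 1^{\mathrm T}\boldsymbol\mu_t,\qquad\hat w_t(i)=\frac{r_t}{\delta_t}\big(\zeta(i)+\zeta_0\big).$$

If $s_t=0$, then $\mathbf a_t=\mathbf 0$ and we set $\hat{\mathbf w}_t=\mathbf 0$.

The next lemma turns a bound on the estimation error into a bound on the drift.

**Lemma 2** (Sign feedback)**.** *Let $\hat x_t=\sum_{\tau\le t}d_\tau+Z_t$, where $Z_0=0$ and $|d_t|\le1$. Let $H\ge0$, and suppose $d_t\hat x_{t-1}\le0$ whenever $|\hat x_{t-1}|>H$. Then*

$$\Big|\sum_{\tau\le t}d_\tau\Big|\le H+1+3\max_{\tau\le t}|Z_\tau|.$$

*Proof.* Suppose $\hat x_t>H$, and let $\tau<t$ be the last time at which $\hat x_\tau\le H$. Then $d_{\tau+2},\dots,d_t\le0$, so $\hat x_t\le H+1+Z_t-Z_\tau$. The case $\hat x_t<-H$ is symmetric. Hence $|\hat x_t|\le H+1+2\max_{\tau\le t}|Z_\tau|$, and subtracting $Z_t$ gives the claim. □

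**Lemma 3** (Drift upper bound)**.** *Under (5), the algorithm of Fig. 1 is an $(\varepsilon,k,M)$-aggregator. For every response sequence, load $i$ and round $t\le T$, it satisfies $\mathbb E\,x_t(i)^2\lesssim\Delta^2+1$.*

The proof is in Section B of the appendix.

**Remark 2.** *Theorem 1 needs a restriction of the form $M\lesssim S$. If $M\ge8S$, take $k_0=8S$, send $\mathbf a_t$, audit all of $G_t$, and use $\hat{\mathbf w}_t=\mathbf w_t$ on $G_t$. The estimation error vanishes, and (14) and Lemma 2 give $\|\mathbf x_t\|_\infty\le2$ for all $t$. In particular, the drift can be kept bounded under full information.*

### C. Per-round tolerance

Probing relies on a tracking criterion that forgives rare large errors. We now remove that option.

**Corollary 1.** *Replace the first condition in (1) by the requirement that $|s_t-y_t|\le\varepsilon S$ almost surely in every round. Then Theorem 1 holds with*

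$$J=M+\min\left\{1,\frac k{S^2},\frac\varepsilon{\sigma S}\right\}.$$

*Proof.* The signal $\boldsymbol\mu_t$ is chosen before $\mathbf c_t$ is seen, so it must meet the tolerance at every vertex of $[1-\sigma,1+\sigma]^N$. Hence $\sigma\|\boldsymbol\mu_t\|_1\le\varepsilon S$, and $\|\boldsymbol\mu_t\|_2^2\le\min\{k,\varepsilon S/\sigma\}$.

The proof of Lemma 1 uses $k$ only as a bound on $\|\boldsymbol\mu_t\|_2^2$. The term $\varepsilon^2$ enters only through the rounds counted in (10). Those rounds have conditional mean error at least $S/4$ in magnitude, so they now have probability zero. This gives the lower bound.

For the upper bound, run Fig. 1 with the new $J$, without the probe mode, and with $k$ replaced by $\min\{k,\lfloor\varepsilon S/\sigma\rfloor\}\ge8S$. The drift analysis is unchanged. By (11), the plan causes a tracking error of at most $4\sigma S$. The dither adds at most $\frac18+\frac38\sigma k_0$, so the total is at most $\varepsilon S$. □

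Table I illustrates these results for a large fleet.

| Feedback | Tracking requirement | Order of the drift per load |
|---|---|---|
| Full information | Mean square or every round | At most a constant |
| Bandit | Mean square | $\min\{T,\sqrt{NT}\}$ |
| Bandit | Every round | $\min\{T,N\sqrt T\}$ |

Table I. Minimax drift under (5), with $\sigma$ and $\varepsilon$ fixed and $S$ proportional to $N$.

## V. Drift versus regret

Theorem 1 allows a constant tracking error per round. We now ask what happens when the cost of exploration must vanish on average. In this section we fix $N$, $S$ and $\sigma$, and take $k=N$ and $M=0$.

A fixed signal cannot follow a setpoint that changes sign, so we use uniform dispatch as the benchmark. Call a response sequence *benign* if uniform dispatch keeps $\|\mathbf x_t\|_\infty\le W=\sqrt{T\log T}$ for all $t$. We say that an aggregator has *regret at most $R$* if, on every benign sequence,

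$$\mathbb E\sum_t(s_t-y_t)^2-\sum_t(s_t-\mathbf c_t^{\mathrm T}\boldsymbol\mu_t^0)^2\le R.$$

The aggregator thus has to compete only when the benchmark is itself comfortable.

**Theorem 2** (Regret–drift trade-off)**.** *Let $N\ge8S$, $\sigma\le1/16$ and $T\ge3$, and suppose $|\sum_{\tau\le t}s_\tau|\le\sqrt T$ for all $t$. There are $\alpha,C>0$, depending only on $N$, $S$ and $\sigma$, such that the following hold.*

*(i) If $1\le R\le\alpha T$, every aggregator with regret at most $R$ has $\mathbb E\,x_T(1)^2\ge\alpha T^2/R$ on some response sequence.*

*(ii) If $1\le R\le T$, some aggregator has regret at most $CR$ and satisfies $\mathbb E\,x_t(i)^2\le CT^2(\log T)/R$ for all $t$, all $i$ and all response sequences.*

The proof is in Section C of the appendix. Regret of order $T^{3/4}$, the order obtained in [1] for its own benchmark, forces drift of order $T^{5/8}$. Improving the regret to $\sqrt T$ raises the unavoidable drift to $T^{3/4}$.

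## VI. Conclusion

In the range (5), we have determined how much individual loads must drift when a setpoint is tracked through an aggregate meter and a limited number of audits. Regularizing the mean signal does not control this drift. Randomized measurement followed by sign feedback controls it at the best possible rate, up to constants. Meter noise, thermal leakage, and responses that react to past signals are outside our model.

## Appendix

### A. Proof of Lemma 1

*1) Responses:* Let $\kappa=\sigma/4$, and let

$$p(u)=\kappa^{-1}\cos^2\left(\frac{\pi u}{2\kappa}\right)\ \text{ for }|u|\le\kappa,\qquad p(u)=0\ \text{ otherwise}.$$

This density is symmetric and continuously differentiable on $\mathbb R$. Its score $\psi=p'/p$ has mean zero and variance $I=\pi^2/\kappa^2=16\pi^2/\sigma^2$.

Draw all $\theta(i)$, $\beta_t$ and $\xi_t(i)$ independently from $p$, and set

$$g_t(i)=e^{\phi_t\theta(i)},\qquad\mathbf c_t=e^{\beta_t}\mathbf g_t+\boldsymbol\xi_t.$$

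Since $\kappa\le1/64$, we have $|c_t(i)-1|\le4\kappa=\sigma$. Order the variables as

$$\omega=(\boldsymbol\theta,\beta_1,\boldsymbol\xi_1,\dots,\beta_T,\boldsymbol\xi_T),$$

and let $P$ be their joint density. Fix the aggregator's random seed. Let it send $\mathbf 0$ after any history on which it is undefined, so that its decisions exist for all real $\omega$.

Let $m_t=\mathbf g_t^{\mathrm T}\boldsymbol\mu_t$. Call round $t$ *masked* if

$$k\le S^2/144,\qquad A_t=\emptyset,\qquad|m_t|\ge S/8.$$

Let $\Pi_t$ be the orthogonal projection onto the span of $\boldsymbol\mu_t$ and $\{\mathbf e_j:j\in A_t\}$. Then $\operatorname{tr}\Pi_t\le1+|A_t|$. All of these objects depend only on coordinates of $\omega$ that precede $\beta_t$.

*2) A perturbation that preserves the observations:* Fix a load $i$ and $|h|\le1/4$. Let $\gamma_t=(e^{h\phi_t}-1)g_t(i)$. Define $\omega'=\Psi_h(\omega)$ by $\boldsymbol\theta'=\boldsymbol\theta+h\mathbf e_i$ and

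$$(\beta_t',\boldsymbol\xi_t')=\begin{cases}\big(\beta_t-\log(1+\gamma_t\mu_t(i)/m_t),\ \boldsymbol\xi_t\big)&\text{if }t\text{ is masked},\\[2pt]\big(\beta_t,\ \boldsymbol\xi_t-e^{\beta_t}\gamma_t\Pi_t\mathbf e_i\big)&\text{otherwise}.\end{cases}$$

The right side is evaluated at $\omega$. We use this formula when $\|\boldsymbol\theta\|_\infty\le1$. In that case $|\gamma_t|<1$, and the logarithm is defined because $|m_t|\ge4$. When $\|\boldsymbol\theta\|_\infty>1$ we shift only $\boldsymbol\theta$, and then $P(\omega')=0$.

Each block of $\omega$ is translated by a function of earlier blocks. By Fubini's theorem, $\Psi_h$ preserves Lebesgue measure.

For $\|\boldsymbol\theta\|_\infty\le1$, the aggregator makes the same decisions at $\omega'$ as at $\omega$. To see this, suppose the observations agree before round $t$, and note that $\mathbf g_t'=\mathbf g_t+\gamma_t\mathbf e_i$. In a masked round there is no audit, and

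$$e^{\beta_t'}\big(m_t+\gamma_t\mu_t(i)\big)=e^{\beta_t}m_t,$$

so $y_t$ is unchanged. In any other round,

$$\mathbf c_t'-\mathbf c_t=e^{\beta_t}\gamma_t(\mathbf e_i-\Pi_t\mathbf e_i),$$

which is orthogonal to $\boldsymbol\mu_t$ and to every audited $\mathbf e_j$. The claim follows by induction.

*3) Integration by parts:* Let $F(\omega)$ be the product of $P(\omega)$ and the value of $x_T(i)$ at $\omega$. The integral $\int F(\Psi_h(\omega))\,d\omega$ does not depend on $h$.

Because the decisions do not change with $h$, the integrand is continuously differentiable in $h$. For $|h|\le1/4$, it vanishes outside a fixed bounded set and has a bounded derivative. Also, $\nabla P=0$ wherever $P=0$. Differentiating at $h=0$ and averaging over the seed gives

$$\mathbb E\,b_i+\mathbb E\,[x_T(i)Y_i]=0,\tag{6}$$

where $b_i$ and $Y_i$ are the derivatives of $x_T(i)$ and $\log P$ along $\Psi_h$.

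Let $\ell_t(i)=g_t(i)\mu_t(i)/m_t$ in masked rounds, and $\ell_t(i)=(\Pi_t)_{ii}$ otherwise. Then

$$b_i=\sum_t\phi_te^{\beta_t}g_t(i)\mu_t(i)\big(1-\ell_t(i)\big),$$

$$Y_i=\psi(\theta(i))-\sum_{t\text{ masked}}\phi_t\ell_t(i)\psi(\beta_t)-\sum_{t\text{ unmasked}}\phi_te^{\beta_t}g_t(i)\sum_j(\Pi_t)_{ji}\psi(\xi_t(j)).\tag{7}$$

*4) Change in energy:* We have $\sum_ig_t(i)\mu_t(i)=m_t$ and $\mathbb E[e^{\beta_t}m_t]=\mathbb E\,y_t$. In a masked round,

$$\Big|e^{\beta_t}\sum_ig_t(i)\mu_t(i)\ell_t(i)\Big|\le\frac{e^{3\kappa}\|\boldsymbol\mu_t\|_2^2}{|m_t|}\le\frac{9k}S\le\frac S{16}.$$

In any other round, the left side is at most $2(1+|A_t|)$. By (2) and $1+M\le S/32$,

$$\sum_i\mathbb E\,b_i\ge\frac{3ST}{16}-\frac{ST}{16}-2(1+M)T\ge\frac{ST}{16}.\tag{8}$$

*5) Information:* Each score in (7) is multiplied by a bounded function of the seed and of earlier blocks. The terms are therefore orthogonal. Using $\sum_i\|\Pi_t\mathbf e_i\|_2^2=\operatorname{tr}\Pi_t$ and $e^{4\kappa}\le2$, we obtain

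$$\sum_i\mathbb E\,Y_i^2\le I\left(N+\mathbb E\sum_{t\text{ masked}}\frac{128k}{S^2}+2\,\mathbb E\sum_{t\in\mathcal T\text{ unmasked}}(1+|A_t|)\right).\tag{9}$$

If $k>S^2/144$, no round is masked, and the last term is at most $2(1+M)T\le288JT$.

Suppose instead that $k\le S^2/144$. An unmasked round then has an audit or has $|m_t|<S/8$. In the second case, the mean of $y_t$ given the seed and the blocks before $\beta_t$ has magnitude at most $S/4$. If $t\in\mathcal T$, the conditional expected loss is thus at least $S^2/16$. By (1),

$$\mathbb E\,\big|\{t\in\mathcal T:|m_t|<S/8\}\big|\le16\varepsilon^2T.\tag{10}$$

The last two terms of (9) then total at most $(128k/S^2+4M+32\varepsilon^2)T\le128JT$.

In both cases, $\sum_i\mathbb E\,Y_i^2\le I(N+288JT)$. Sum (6) over $i$, and apply (8) and the Cauchy–Schwarz inequality:

$$\left(\frac{ST}{16}\right)^2\le\mathbb E\|\mathbf x_T\|_2^2\cdot\frac{16\pi^2}{\sigma^2}(N+288JT).$$

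This is the stated bound. □

### B. Proof of Lemma 3

*1) Feasibility:* By (5), $k_0\ge8S$. All group sizes lie in $[k_0/2,k_0]$, so $n_t\ge4S$. Since $|\tilde s_t|\le2S$, we have $|a_t(i)|\le2|\tilde s_t|/n_t\le1$.

Outside the probe mode, $B_t=0$ and $\tilde s_t=s_t$. In the dither mode this gives $|a_t(i)|\le1/2$, while $|v_t(i)|\le3\delta_t\le3/16$. Hence $\boldsymbol\mu_t\in[-1,1]^N$ in every mode. The signal is supported on $G_t$, and the expected number of audits per round is at most $M$.

Let $d_t(i)=0$ outside $G_t$, and on $G_t$ let

$$d_t(i)=o_t\left(c_t(i)a_t(i)-\frac{\tilde s_t}{n_t}\right)=\frac{o_t}{n_t}\Big(w_t(i)\tilde s_t-2\sigma c_t(i)|\tilde s_t|\operatorname{sgn}\hat x_{t-1}(i)\Big).$$

Because $1/2\le c_t(i)\le3/2$,

$$d_t(i)\hat x_{t-1}(i)\le0,\qquad|d_t(i)|\le4\sigma o_t|\tilde s_t|/n_t\le1.\tag{11}$$

*2) Tracking:* In the idle and audit modes, (11) bounds the error by $4\sigma S\le\varepsilon S/2$.

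In the probe mode, a probe increases $|B_t|$ by at most $S$. Any other round sets it to $\max\{|B_{t-1}|-S,0\}$. Thus $|B_t|/S$ is dominated by a walk on the nonnegative integers that starts at zero, moves up with probability $q$, and otherwise moves down unless it is at zero. That walk is dominated by its stationary law, whose tail at $j$ is $(q/(1-q))^j$. Hence

$$\Pr(B_t\ne0)\le2q,\qquad\mathbb E\,B_t^2\le S^2.\tag{12}$$

The error is always at most $2S$. It is at most $4\sigma S$ unless the round is a probe or $B_{t-1}\ne0$. Its mean square is therefore at most $\varepsilon^2S^2/4+12qS^2=\varepsilon^2S^2$.

In the dither mode, the sequence of groups is deterministic. Since $\mathbf w_t$ is fixed in advance and $n_\tau\le S^2$, we have for all $t$ and $\tau$

$$|\mathbf 1^{\mathrm T}\mathbf v_\tau|\le\frac1{16},\qquad\mathbb E(\mathbf w_t^{\mathrm T}\mathbf v_\tau)^2\le\delta_\tau^2n_\tau\sigma^2\le\frac{\sigma^2s_\tau^2}{256}.\tag{13}$$

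The root-mean-square error is at most $4\sigma S+1/8+\sigma S/8\le\varepsilon S$. The algorithm is thus an $(\varepsilon,k,M)$-aggregator.

*3) Shares:* A counter is increased only where it is smallest, and by at most $4S/k_0$. Any two entries of $\mathbf z^+$ therefore differ by at most $4S/k_0$, and likewise for $\mathbf z^-$.

After round $t$, the average entry of $\mathbf z^+-\mathbf z^-$ is $(\sum_{\tau\le t}s_\tau-B_t)/N$. Let $E_t(i)$ be the energy that load $i$ has received from probes or dither. Then

$$|x_t(i)|\le1+\frac{|B_t|}N+\Big|\sum_{\tau\le t}d_\tau(i)\Big|+|E_t(i)|.\tag{14}$$

The average entry of $\mathbf z^++\mathbf z^-$ is at most $2ST/N$, so

$$\sum_{t:\,i\in G_t}\frac{o_t|\tilde s_t|}{n_t}\le\Lambda:=\frac{2ST}N+\frac{8S}{k_0}.\tag{15}$$

In the idle mode, (11), (14) and (15) give $|x_t(i)|\le1+4\sigma\Lambda\lesssim1+\Delta$.

We may now assume $JT\ge N$. Since $J\le k_0$, this implies $\Lambda\le10ST/N$. The choice of mode gives $\nu\ge J/18$. Consequently,

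$$\sigma^2S\Lambda/\nu\lesssim\Delta^2.\tag{16}$$

*4) Estimation error:* We have $\hat x_t(i)=\sum_{\tau\le t}d_\tau(i)+Z_t(i)$, where

$$Z_t(i)=\sum_{\tau\le t}a_\tau(i)\big((1-q)\hat w_\tau(i)-o_\tau w_\tau(i)\big).$$

Given the past, $o_t$ has mean $1-q$, and $\hat w_t(i)$ has mean $w_t(i)$ whenever $a_t(i)\ne0$. In the dither mode, this follows from $r_t=\mathbf w_t^{\mathrm T}\boldsymbol\mu_t$ and $\mathbb E[(\zeta(i)+\zeta_0)\mathbf v_t]=\delta_t\mathbf e_i$. Hence $Z_t(i)$ is a martingale.

In the audit and probe modes, when $i\in G_t$, the conditional variance of its increment is at most

$$4a_t(i)^2\,\frac{\sigma^2n_t}\nu\le\frac{32\sigma^2S}\nu\cdot\frac{|\tilde s_t|}{n_t}.$$

Since $1-q\ge1/2$, (15) gives $\mathbb E\,Z_T(i)^2\le64\sigma^2S\Lambda/\nu$. Also, $E_t(i)=0$ in the audit mode, and the sign rule gives $|E_t(i)|\le2$ in the probe mode.

In the dither mode, let $n$ be the size of the group containing $i$. By (13), $\mathbb E\,r_t^2\lesssim\sigma^2(s_t^2+s_{t^-}^2)$. Moreover, $|a_t(i)\hat w_t(i)|\le64S|r_t|/n$, and (15) gives $\sum_{t:\,i\in G_t}s_t^2\le Sn\Lambda$. Therefore

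$$\mathbb E\,Z_T(i)^2\lesssim\frac{\sigma^2S^2}{n^2}\,Sn\Lambda\lesssim\frac{\sigma^2S\Lambda}\nu.$$

In $E_t(i)$, each dither $v_\tau(i)$ except the latest is multiplied by the difference of two responses, which is at most $2\sigma$ in magnitude. These dithers are independent and centered, so

$$\mathbb E\,E_t(i)^2\lesssim1+\sigma^2\sum_{\tau:\,i\in G_\tau}\frac{s_\tau^2}{S^2}\le1+\frac{\sigma^2n\Lambda}S\le1+\frac{\sigma^2S\Lambda}\nu.$$

The last step uses $n\le S^2$ and $\nu\le1$.

In all three modes, Lemma 2 with $H=0$ and Doob's inequality give

$$\mathbb E\Big(\sum_{\tau\le t}d_\tau(i)\Big)^2\lesssim1+\mathbb E\,Z_T(i)^2.$$

Substituting into (14), and using (12) and (16), proves the lemma. □

### C. Proof of Theorem 2

Constants in $O(\cdot)$ may depend on $N$, $S$ and $\sigma$.

*1) Lower bound:* Draw $\boldsymbol\xi_t$ as in Section A, and let $V\le\kappa^2$ be the variance of one entry. Let $\bar c$ be the larger root of $\bar c(1-\bar c)=V/N$, so that $0\le1-\bar c\le\kappa$. For $0\le\vartheta\le\kappa$, let $P_\vartheta$ be the law under which

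$$\mathbf c_t=\bar c\mathbf 1+\vartheta\phi_t(\mathbf e_1-\mathbf e_2)+\boldsymbol\xi_t.$$

These responses are within $\sigma$ of nominal.

Under $P_0$, the expected loss of $\boldsymbol\mu$ is $(s_t-\bar c\mathbf 1^{\mathrm T}\boldsymbol\mu)^2+V\|\boldsymbol\mu\|_2^2$. By the choice of $\bar c$, its gradient vanishes at $\boldsymbol\mu_t^0$. The excess loss is thus at least $V\|\boldsymbol\mu-\boldsymbol\mu_t^0\|_2^2$.

The drift of uniform dispatch is

$$(\bar c-1)\sum_{\tau\le t}\frac{s_\tau}N+\sum_{\tau\le t}\xi_\tau(i)\frac{s_\tau}N.$$

The first term is at most $W/2$ in magnitude. The second has independent centered summands bounded by $1/8$. By Hoeffding's maximal inequality, the sequence is benign except with probability $2NT^{-8}$. The total loss is always $O(T)$, so the regret assumption yields

$$\mathbb E_0\sum_t\|\boldsymbol\mu_t-\boldsymbol\mu_t^0\|_2^2=O(R).\tag{17}$$

We next compare the laws of the *transcript*, which consists of the seed and the readings. Given the past, let $h_t$ be one minus the Hellinger affinity between the laws of $y_t$ under $P_0$ and $P_\vartheta$. If $\boldsymbol\mu_t=\mathbf 0$ or $t\notin\mathcal T$, then $h_t=0$.

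Otherwise, the second law arises from the first by translating $\boldsymbol\xi_t$ along $\boldsymbol\mu_t$ by a distance

$$\rho_t=\vartheta\,\frac{|\mu_t(1)-\mu_t(2)|}{\|\boldsymbol\mu_t\|_2}\le2\sqrt2\,\vartheta\,\frac{\|\boldsymbol\mu_t-\boldsymbol\mu_t^0\|_2}{\|\boldsymbol\mu_t^0\|_2}.$$

To obtain the inequality, consider the two norms $\|\boldsymbol\mu_t\|_2$ and $\|\boldsymbol\mu_t-\boldsymbol\mu_t^0\|_2$. The smaller is at least $|\mu_t(1)-\mu_t(2)|/\sqrt2$, and the larger is at least $\|\boldsymbol\mu_t^0\|_2/2$.

The square root of the density of $\boldsymbol\xi_t$ is Lipschitz, and its derivative in any unit direction has squared $L^2$ norm $I/4$. By data processing, $h_t\le I\rho_t^2/8$. Since $\|\boldsymbol\mu_t^0\|_2\ge S/(2\sqrt N)$ on $\mathcal T$, (17) gives $\mathbb E_0\sum_th_t=O(\vartheta^2R)$.

A standard stopping argument converts this into a total variation bound. Let $\eta=1/512$. Let $Q$ generate round $t$ as $P_\vartheta$ does if $\sum_{\tau\le t}h_\tau\le\eta$, and as $P_0$ does otherwise. Along every path, the product of the conditional affinities between $Q$ and $P_0$ is at least $1-\eta$. Their total affinity is thus at least $1-\eta$, and $\mathrm{TV}(P_0,Q)\le\sqrt{2\eta}=1/16$. Also,

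$$\mathrm{TV}(Q,P_\vartheta)\le Q\Big(\sum_th_t>\eta\Big)\le\frac1{16}+O(\vartheta^2R).$$

Choose $\vartheta=\alpha_0/\sqrt R$ with a sufficiently small constant $\alpha_0\le\kappa$. The two transcript laws are then within total variation $1/4$.

Define the following functions of the transcript:

$$K=\sum_t\left(\bar c\mu_t(1)-\frac{s_t}N\right),\qquad U=\sum_t\phi_t\mu_t(1).$$

The drift $x_T(1)$ equals $K$ under $P_0$, and $K+\vartheta U$ under $P_\vartheta$, up to the martingale $\sum_t\xi_t(1)\mu_t(1)$. This martingale has second moment at most $T$.

Let $D^2$ be the supremum of $\mathbb E\,x_T(1)^2$ over response sequences, and let $L=4(D+\sqrt T)$. Chebyshev's inequality and the total variation bound give

$$P_0(|K|\le L)\ge\frac{15}{16},\qquad P_0(|K+\vartheta U|\le L)\ge\frac{11}{16}.$$

Moreover,

$$U\ge\frac{ST}{4N}-\Big(T\sum_t\|\boldsymbol\mu_t-\boldsymbol\mu_t^0\|_2^2\Big)^{1/2}.$$

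By (17), $P_0(U\ge ST/(8N))\ge9/10$ when $R\le\alpha T$ and $\alpha$ is small. The three events therefore intersect, which implies

$$\frac{\alpha_0ST}{8N\sqrt R}\le8(D+\sqrt T).$$

Taking $\alpha$ smaller absorbs the term $\sqrt T$ and proves (i).

*2) Upper bound:* Set

$$\delta=\tfrac12\sqrt{R/T},\qquad H_0=\frac{3N}\delta\sqrt{T\log T},\qquad H=W+H_0.$$

Run the loop of Fig. 1 with a single group of all $N$ loads and $q=0$. In the plan, replace $\operatorname{sgn}\hat x_{t-1}(i)$ by zero whenever $|\hat x_{t-1}(i)|\le H$. Draw a uniform sign vector $\boldsymbol\zeta_t$, and use

$$\boldsymbol\mu_t=\mathbf a_t+\delta\boldsymbol\zeta_t,\qquad\hat{\mathbf w}_t=\frac{y_t-\mathbf 1^{\mathrm T}\boldsymbol\mu_t}\delta\,\boldsymbol\zeta_t.$$

The signal is feasible because $|a_t(i)|\le1/4$. As in Section B, $Z_t(i)$ is a martingale, and its increments are bounded by $N/\delta$. By Azuma's maximal inequality, $\max_{t,i}|Z_t(i)|\le H_0$ except with probability $2NT^{-4}$. The exceptional event contributes $O(1)$ to both the expected loss and the mean-square drift.

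Off that event, Lemma 2 gives $|\sum_{\tau\le t}d_\tau(i)|\le H+1+3H_0$. The dither adds a term with second moment at most $4\delta^2T$. Hence $\mathbb E\,x_t(i)^2=O(T^2(\log T)/R)$ on every response sequence.

Finally, consider a benign sequence. Until a correction is applied, $\sum_{\tau\le t}d_\tau(i)$ is the drift of uniform dispatch. Off the exceptional event we then have $|\hat x_t(i)|\le W+H_0=H$, so by induction no correction is ever applied.

The signals therefore equal $\boldsymbol\mu_t^0+\delta\boldsymbol\zeta_t$ off that event. Such a signal has expected excess loss $\delta^2\|\mathbf c_t\|_2^2\le4N\delta^2$. The regret is at most $NR+O(1)$, which proves (ii). □
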